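# Channel independent bounds for linear precoding with fixed MIMO receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wiesel, Eldar and Shamai showed that the minimum power linear precoder for $K$ streams with fixed receivers is obtained by solving $K$ nonlinear equations and inverting one $K\times K$ matrix. We prove a quantitative form of their theorem that is uniform over all channels. For a common signal to interference plus noise ratio (SINR) target, the inverse is bounded over all feasible channels if and only if the target is not a ratio of two positive integers with sum at most $K$. We determine its worst case norm up to absolute constants. We do the same for the number of fixed point iterations needed to halve a small error. A channel independent rate follows for the max-min SINR iteration when the optimal SINR is not one of the exceptional ratios.

For arbitrary targets, we give an algorithm that decides feasibility and approximates the minimum power, the dual variables and an optimal precoder to relative error $\varepsilon$. It uses $O(K^7\log K+K^3\log\log(K/\varepsilon))$ operations in a real number model with unit cost arithmetic, comparisons and roots. With square roots as the only roots, no deterministic algorithm with a bounded number of operations approximates the minimum power within a constant factor, even for $K=4$.

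## 1 INTRODUCTION

In the downlink of a multiple input multiple output (MIMO) system, the receivers are often too simple to adapt, and interference must be handled by a precoder at the transmitter. A basic design problem is to meet given SINR targets with the least total power. In the beamforming setting it was solved by semidefinite programming [2] and by uplink downlink duality [3].

Wiesel, Eldar and Shamai [1] treated fixed linear transmitters and receivers of any rank. Their main theorem states that a positive solution of $K$ equations in the dual variables yields the optimal precoder. The stream powers are found by inverting a matrix, denoted here by $L$, which they prove nonsingular. They also proposed two fixed point iterations. The first minimizes power, and converges by the theory of Yates [4]. The second maximizes the worst SINR, and its convergence was left open.

Later work settled the qualitative questions. Hunger and Joham [5] described the feasible targets. Convergence of normalized iterations of the second kind was established in [6, 7]. Piotrowski and Cavalcante [8] proved geometric convergence for every positive concave mapping with a fixed point, and Boche and Schubert [9] analyzed a superlinear method. The rate estimates in these works depend on the instance. They do not say how badly conditioned the solution can be for given $K$ and given targets.

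The optimality equations are also a frame scaling problem. The closest data independent result that we know is due to Dadush and Ramachandran [10], who extend the matrix scaling method of [11]. For $n$ vectors, they satisfy the scaling equations to within $\varepsilon$ in $O(n^3\log(n/\varepsilon))$ iterations. In the terminology of [12] this is a weak approximation: it solves a nearby problem, and need not be near the solution. The difference matters in precoding, where an arbitrarily small relaxation of the target can lower the minimum power by an arbitrarily large factor (Section 6.2).

Our first contribution replaces the nonsingularity of $L$ by a bound on $L^{-1}$ that holds for all channels. For a common target it is sharp up to absolute constants. The bound is finite except at finitely many rational targets, which we call resonant. It determines, up to constants, the largest slope of the logarithmic power versus SINR curve and the worst case speed of the first iteration of [1]. It also gives a rate for the second. The underlying fact is that a group of streams can decouple from the rest only if it occupies an integer number of dimensions. This obstruction is known for unit norm tight frames, where coprimality of the dimension and the number of vectors gives linear convergence of a descent method [13].

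Our second contribution covers all targets, resonant or not. We approximate the solution itself with a number of operations that does not depend on the data. The accuracy enters only through an additive doubly logarithmic term. Unlike [10], we use root extraction and make no claim about bit lengths. We prove that roots cannot be avoided for this stronger guarantee.

Section 2 sets up the problem and Section 3 recalls its optimality conditions. Sections 4 and 5 treat power and SINR optimization. Section 6 examines typical targets and a resonant example. The two longest proofs are in the appendices.

We write $[k]=\{1,\dots,k\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $v(S)=\sum_{i\in S}v_i$. The distance from $t$ to the nearest integer is $\langle t\rangle$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. Inequalities and scalar functions act on vectors entrywise.

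## 2 PROBLEM FORMULATION

In the model of [1], the receiver outputs are $y=HTs+w$. The vector $s$ holds $K$ independent unit variance symbols, and $w_i$ has variance $\sigma_i^2>0$. The matrix $H=H_{\rm RxCh}H_{\rm Tx}$ is fixed, and the power of the precoder $T$ is $\|H_{\rm Tx}T\|_F^2$.

We discard transmit directions that reach no receiver, and use orthonormal coordinates on the rest. The system is then described by vectors $h_1,\dots,h_K\in\mathbb C^N$, $N\le K$, with Gram matrix $H(H_{\rm Tx}^HH_{\rm Tx})^\dagger H^H$. Given $H$ and $H_{\rm Tx}^HH_{\rm Tx}$, this change of coordinates costs $O(K^3)$ operations. We call $(h_i)$ the channel, and assume $h_i\ne0$, since otherwise stream $i$ cannot be served.

To a target $\gamma_i>0$ we associate the *level* $c_i=\gamma_i/(1+\gamma_i)$. With $t_i$ denoting the columns of $T$, the power optimization is

$$
\mathcal P=\min\|T\|_F^2\quad\text{s.t.}\quad |h_i^Ht_i|^2\ge c_i\Big(\sum_j|h_i^Ht_j|^2+\sigma_i^2\Big),\quad i\in[K]. \tag{1}
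$$

In [1] all streams share one target $\gamma_o$. In that case we write $c$ for the common level. The SINR optimization maximizes $\gamma_o$ subject to $\|T\|_F^2\le P_o$.

The targets are *resonant* if $c(S)$ is an integer for some nonempty $S\subseteq[K]$. A common target is resonant exactly when $\gamma_o=j/(k-j)$ with $1\le j<k\le K$.

## 3 REVIEW OF THE OPTIMALITY CONDITIONS

For $\lambda>0$, let $x=\log\lambda$ and define

$$
A=I+\sum_i\lambda_ih_ih_i^H,\qquad u_i=\sqrt{\lambda_i}A^{-1}h_i,\qquad \Pi_{ij}=\sqrt{\lambda_i}\,h_i^Hu_j,
$$

$$
\tau_i=\Pi_{ii},\qquad F_{ij}=|\Pi_{ij}|^2,\qquad L=\operatorname{diag}(\tau)-F .
$$

Then $0\preceq\Pi\prec I$. Differentiation and the identity $u_i^HAu_i=\tau_i$ give

$$
\partial\tau/\partial x=L,\qquad (L\mathbf 1)_i=\|u_i\|^2>0 . \tag{2}
$$

Thus $L$ is the Laplacian of a connected graph on $\{0\}\cup[K]$, with the row and column of the ground vertex $0$ removed. In particular, $L^{-1}$ exists and is entrywise nonnegative. Define the precoder $T(\lambda)$ by

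$$
t_i=\sqrt{\varphi_i}\,u_i,\qquad \varphi=L^{-1}b,\qquad b_i=\lambda_i\sigma_i^2 .
$$

The following lemma combines [1, Theorem 1] with the feasibility region of [5]. We include a proof for unequal targets.

**Lemma 1.** *The following are equivalent:*

1. *Problem (1) is feasible.*
2. *$c(S)<\operatorname{rank}\{h_i:i\in S\}$ for every nonempty $S\subseteq[K]$.*
3. *The equations $\tau_i(\lambda)=c_i$, $i\in[K]$, have a solution $\lambda^*>0$.*

*In that case $\lambda^*$ is unique, $T(\lambda^*)$ is optimal, and $\mathcal P=\sum_i\lambda_i^*\sigma_i^2$.*

*Proof.* Let $T$ be feasible, let $M=[h_i^Ht_j]_{i,j\in S}$, and let $R=M^\dagger M$. Since $M=MR$, the Cauchy–Schwarz inequality gives $|M_{ii}|^2\le R_{ii}\sum_j|M_{ij}|^2$. Hence $R_{ii}>c_i$, and taking the trace gives statement 2. Appendix B.1 shows that statement 2 implies statement 3, with uniqueness.

For any $\lambda>0$, the precoder $T(\lambda)$ satisfies $\lambda_i|h_i^Ht_j|^2=F_{ij}\varphi_j$. Together with $L\varphi=b$ and (2), this yields

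$$
\mathrm{SINR}_i=\frac{\tau_i}{1-\tau_i}=\lambda_ih_i^H(A-\lambda_ih_ih_i^H)^{-1}h_i,\qquad \|T(\lambda)\|_F^2=\sum_i\lambda_i\sigma_i^2 . \tag{3}
$$

So $T(\lambda^*)$ is feasible. Finally, at $\lambda=\lambda^*$, Cauchy–Schwarz and (1) show that every feasible $T$ obeys

$$
\sum_i\frac{\lambda_i}{c_i}|h_i^Ht_i|^2\le\sum_it_i^HAt_i\le\|T\|_F^2+\sum_i\lambda_i\Big(\frac{|h_i^Ht_i|^2}{c_i}-\sigma_i^2\Big).
$$

Hence $\|T\|_F^2\ge\sum_i\lambda_i^*\sigma_i^2$. ∎

For a graph with weights $w_{ij}\ge0$, let $\operatorname{cut}(S)$ be the total weight of the edges leaving $S$. We will use the following fact. If the Laplacian maps $v$ to $r$, and $v_i\ge v_j+g$ whenever $i\in S$ and $j\notin S$, then

$$
r(S)=\sum_{i\in S,\,j\notin S}w_{ij}(v_i-v_j)\ge g\operatorname{cut}(S). \tag{4}
$$

## 4 POWER OPTIMIZATION

Section 4.1 bounds $L^{-1}$ at the optimum, and Section 4.2 applies the bound to the fixed point iteration. Section 4.3 gives an algorithm that is unaffected by resonance.

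### 4.1 CONDITIONING OF THE OPTIMAL SOLUTION

Fix the targets. Let $\Gamma$ be the supremum of $\|L(\lambda^*)^{-1}\|_\infty$ over all channels for which they are feasible. For a common level, (2) gives

$$
\frac{dx^*}{dc}=L^{-1}\mathbf 1,\qquad \frac{d\log\mathcal P}{dc}=\frac{b^TL^{-1}\mathbf 1}{b^T\mathbf 1}. \tag{5}
$$

Since $\lambda^*$ does not depend on the noise variances, $\Gamma$ is also the supremum of $d\log\mathcal P/dc$ over all channels and noise variances. Put $\omega=\min(c,1-c)$ and

$$
\kappa=\kappa(c)=\sum_{j=0}^{\lceil K\omega\rceil}M_j,\qquad M_j=\max_{k\in[K]}\frac1{|\omega-j/k|}.
$$

Then $\kappa\ge1/\omega$, and $\kappa=\infty$ exactly at resonance.

**Theorem 1.** *For arbitrary targets, let $d=\min_{S\ne\emptyset}\langle c(S)\rangle$. Then*

$$
1/d\le\Gamma\le K(K+1)/d ,
$$

*so $\Gamma$ is finite if and only if the targets are not resonant. For a common target,*

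$$
\tfrac49\,\kappa\le\Gamma\le50\,\kappa .
$$

*Proof.* We first eliminate the channel. Let $\mathcal C$ be the set of Hermitian matrices $0\preceq\Pi\preceq I$ with diagonal $(c_i)$, and let $L(\Pi)=\operatorname{diag}(c_i)-[\,|\Pi_{ij}|^2]$. Every optimum gives a member of $\mathcal C$. Conversely, a member with $\Pi\prec I$ arises, with $\lambda^*=\mathbf 1$, from the channel whose Gram matrix is $\Pi(I-\Pi)^{-1}$. Such members are dense in $\mathcal C$, as mixing with $\operatorname{diag}(c_i)$ shows.

For $\Pi\in\mathcal C$, the matrix $L(\Pi)$ is a grounded Laplacian with ground weights $(\Pi-\Pi^2)_{ii}\ge0$. If $\mu_l\in[0,1]$ are the eigenvalues of the principal submatrix $\Pi_S$, then

$$
\operatorname{cut}(S)=\mathbf 1_S^TL\mathbf 1_S=\sum_l\mu_l(1-\mu_l)\ge\tfrac12\sum_l\langle\mu_l\rangle\ge\tfrac12\langle c(S)\rangle . \tag{6}
$$

If $d>0$, then $L$ is therefore invertible throughout $\mathcal C$, and $\Gamma=\max_{\mathcal C}\|L^{-1}\|_\infty$ by continuity.

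To prove $\Gamma\ge1/d$, take $S$ attaining $d$, and let $\theta$ be the fractional part of $c(S)$. By Horn's theorem [14], a Hermitian matrix with given spectrum and diagonal exists whenever the spectrum majorizes the diagonal. We may thus choose $\Pi_S$ with spectrum $(1,\dots,1,\theta,0,\dots,0)$, and extend it diagonally to a member of $\mathcal C$. Then $\mathbf 1_S^TL\mathbf 1_S\le d$, so the least eigenvalue of $L$ is at most $d$. By density, $\Gamma\ge1/d$, including the case $d=0$.

From now on let $d>0$. Order the streams so that $v=L^{-1}\mathbf 1$ is nonincreasing. Put $v_{K+1}=0$, $g_k=v_k-v_{k+1}\ge0$ and $\theta_k=\langle c([k])\rangle$. The number $C_{kl}=\mathbf 1_{[k]}^TL\mathbf 1_{[l]}\ge0$ is the weight of the edges that leave both $[k]$ and $[l]$. We have

$$
\|L^{-1}\|_\infty=\sum_kg_k,\qquad \sum_lC_{kl}g_l=k,\qquad C_{kk}\ge\theta_k/2 . \tag{7}
$$

Consequently

$$
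\|L^{-1}\|_\infty\le\sum_{k=1}^K\frac{2k}{\theta_k}\le\frac{K(K+1)}d . \tag{8}
$$

Now let the target be common. Replacing $\Pi$ by $I-\Pi$ exchanges $c$ and $1-c$ and preserves $L$, so we assume $c\le1/2$.

Consider first the indices with $lc\le1/2$. Since $|\Pi_{1i}|^2\le c^2$, they satisfy $C_{1l}\ge c-lc^2\ge c/2$. By (7) with $k=1$, their gaps $g_l$ sum to at most $2/c=2M_0$.

For the other indices, observe that an edge leaving $[k]$ but not $[l]$ has an endpoint in the symmetric difference of the two sets. Each vertex of $[K]$ has weighted degree $c(1-c)$. Hence $C_{kl}\ge\theta_k/2-|k-l|c$, and (7) gives

$$
\sum_{l:\,|l-k|c\le\theta_k/4}g_l\le\frac{4k}{\theta_k}. \tag{9}
$$

Split these indices into runs defined by $kc\in(j-\frac12,j)$ or by $kc\in(j,j+\frac12]$, where $1\le j\le\lceil Kc\rceil$. Within a run, $|\theta_l-\theta_k|=|l-k|c$. Let $k_0$ be the index of the run with least $\theta_k$, and let $k_1$ be its largest index.

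Cover the run by applying (9) repeatedly, each time at the uncovered index with least $\theta_k$. The successive values of $\theta_k$ grow by a factor of at least $5/4$. The gaps of the run therefore sum to at most

$$
\frac{4k_1}{\theta_{k_0}}\sum_{i\ge0}(4/5)^i\le20\,\frac{k_1}{k_0}M_j .
$$

For runs of the first kind $k_1=k_0$, and for runs of the second kind $k_1\le\frac32k_0$. Summing gives $\Gamma\le50\kappa$. Appendix A constructs a member of $\mathcal C$ with $\|L^{-1}\|_\infty\ge\frac49\kappa$. ∎

### 4.2 RATE OF THE FIXED POINT ITERATION

For a common level, the iteration of [1, eq. (62)] is

$$
\lambda_i\leftarrow\frac c{h_i^HA^{-1}h_i},\qquad\text{that is,}\qquad x\leftarrow\Phi(x)=x+\log\big(c/\tau(x)\big). \tag{10}
$$

We measure its error by $D=\|x-x^*\|_\infty$. The worst case number of steps needed to halve a small error turns out to be of exact order $c\kappa$.

**Theorem 2.** *Consider a common target.*

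1. *If it is not resonant, then for every feasible channel and every positive starting point, $\lceil260\,c\kappa\rceil$ steps of (10) reduce the error from $D$ to at most $\max(D/2,\,D-32)$.*
2. *For every positive integer $n<c\kappa/5$, there is a feasible channel, and there are starting points with arbitrarily small $D$, for which the error after $n$ steps exceeds $D/2$. At resonance this holds for every $n$.*

*Proof.* The Jacobian $\operatorname{diag}(\tau)^{-1}F$ of $\Phi$ is nonnegative, with row sums less than one. Hence $\Phi$ is monotone, and $\Phi(x\pm t\mathbf 1)$ differs from $\Phi(x)$ by at most $t$ in each entry for $t\ge0$.

We compare the iterates with the solutions for nearby levels. If $|c'-c|\le1/(2\kappa)$, the number of terms in $\kappa$ is unchanged, and each distance in its definition is at least half its original value. Thus $\kappa(c')\le2\kappa$. No resonance is crossed, so $c'$ is feasible by Lemma 1.

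For $|s|\le1/(4c\kappa)\le1/4$, the level $ce^s$ lies in this range. Let $y(s)$ be its solution. By (5) and Theorem 1,

$$
0\le y'(s)\le M\mathbf 1,\qquad M=130\,c\kappa,\qquad \Phi(y(s))=y(s)-s\mathbf 1 .
$$

Take $s=\min(D/2,32)/M$, which is in the allowed range. If $x\le y(s)+t\mathbf 1$ with $t\ge0$, then $\Phi(x)\le y(s)+\max(t-s,0)\mathbf 1$. Initially we may take $t=D$. After $\lceil2M\rceil$ steps,

$$
x\le y(s)+(D-2Ms)\mathbf 1\le x^*+(D-Ms)\mathbf 1 .
$$

The same argument with $y(-s)$ bounds $x$ from below. This proves part 1.

For part 2, Theorem 1 provides a channel with $c\|L^{-1}\|_\infty>2n$. Let $J=F/c$ be the Jacobian at $x^*$. If $\|J^n\|_\infty\le1/2$, then $cL^{-1}=\sum_{l\ge0}J^l$ has norm at most $2n$, a contradiction. From the starting point $x^*+D\mathbf 1$, the error after $n$ steps is $D\|J^n\|_\infty+o(D)$, which exceeds $D/2$ for small $D$. ∎

### 4.3 AN ALGORITHM FOR ARBITRARY TARGETS

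By Theorem 2, iteration (10) has no uniform rate at resonance. A different algorithm does admit a uniform bound. An *operation* will mean an addition, subtraction, multiplication, division or comparison of real numbers, or the extraction of a root of order at most $K+1$ of a nonnegative number.

**Theorem 3.** *Let $K\ge2$, and let the channel, targets and noise variances be arbitrary. A deterministic algorithm decides the feasibility of (1) in $O(K^7\log K)$ operations. If (1) is feasible and $0<\varepsilon\le1/2$, a further $O(K^3\log\log(K/\varepsilon))$ operations produce $\lambda$ and $T$ such that, for all $i$ and some optimal precoder $T^*$,*

$$
\Big|\log\frac{\lambda_i}{\lambda_i^*}\Big|\le\varepsilon,\qquad \Big|\log\frac{\|T\|_F^2}{\mathcal P}\Big|\le\varepsilon,\qquad \Big|\log\frac{\mathrm{SINR}_i}{\gamma_i}\Big|\le\varepsilon,\qquad \frac{\|T-T^*\|_F}{\|T^*\|_F}\le\varepsilon .
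$$

Here $\lambda^*$, $\mathcal P$ and $T^*$ belong to the exact targets, although the output $T$ meets these targets only to the stated accuracy.

The proof is in Appendix B. The algorithm reduces the residual of the optimality equations until it is much smaller than the weight of some edge of the graph of $L$. The ratio of the variables at the ends of that edge is then nearly correct, however wrong the other variables are. The algorithm freezes this ratio, merges the two vertices, and recurses. Near resonance, all the weights may shrink together with the residual for arbitrarily long. One root extraction skips this phase.

## 5 SINR OPTIMIZATION

By [1, Theorem 3], the two design problems are inverse to each other. The optimal level $c$ for a budget $P_o$ and its dual vector therefore satisfy $\tau(\lambda^*)=c\mathbf 1$ and $\sum_i\lambda_i^*\sigma_i^2=P_o$.

### 5.1 CONNECTION WITH POWER OPTIMIZATION

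Lemma 1 shows that the optimal level tends to a fraction as $P_o\to\infty$. In fact it is close to a fraction at all powers, apart from a set whose total length in decibels is bounded independently of the channel.

**Corollary 1.** *Let $0<\eta<1$. For every channel, consider the values of $\log P_o$ at which the optimal level is at distance at least $\eta$ from all fractions $j/k$ with $k\in[K]$ and $0\le j\le k$. They form a set of Lebesgue measure at most $2K(K+1)\log(1/\eta)$.*

*Proof.* By (5) and (8), $0<d\log\mathcal P/dc\le\sum_k2k/\langle kc\rangle$. Now $\langle kc\rangle/k$ is the distance from $c$ to the nearest multiple of $1/k$. The integral of $k/\langle kc\rangle$ over the levels in question is thus at most $2k\log(1/\eta)$. Sum over $k$. ∎

### 5.2 RATE OF THE NORMALIZED ITERATION

The second iteration of [1, eqs. (80)–(81)] sets $\lambda_i$ proportional to $1/(h_i^HA^{-1}h_i)$, normalized so that $\sum_i\lambda_i\sigma_i^2=P_o$. Let $z=\lambda/\lambda^*$ and $R=\max_iz_i/\min_iz_i$. For normalized $\lambda$, every $z_i$ lies in $[1/R,R]$.

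**Theorem 4.** *Let $c$ and $L$ be taken at the optimum. From any positive normalized starting point, any $n\ge64\,c\|L^{-1}\|_\infty^2$ steps multiply $R-1$ by at most $9/16$. If the optimal SINR is not resonant, $\lceil c(400\kappa)^2\rceil$ steps suffice for every channel.*

We do not claim that this bound is sharp. The proof controls $z$ and $1/z$ by one stochastic matrix, a device used for Sinkhorn's algorithm by He [15].

*Proof.* Let $\mathcal I_i(z)=c/(\lambda_i^*h_i^HA^{-1}h_i)$. The identities

$$
\frac1{h^HA^{-1}h}=\min_{h^Hy=1}y^HAy,\qquad h^HA^{-1}h=\min_a\Big(\big\|h-\sum_ja_jh_j\big\|^2+\sum_j\frac{|a_j|^2}{\lambda_j}\Big)
$$

show that $\mathcal I$ is concave in $z$ and that $1/\mathcal I$ is concave in $1/z$. At $\mathbf 1$, both have value $\mathbf 1$ and Jacobian $J=F/c$.

Put $p_i=\lambda_i^*\sigma_i^2/P_o$ and $Q=J+(\mathbf 1-J\mathbf 1)p^T$, a stochastic matrix. Since $p^Tz=1$ and $p^T(1/z)\ge1$, the tangent bounds give $\mathcal I(z)\le Qz$ and $1/\mathcal I(z)\le Q(1/z)$. The normalizing factors cancel in $R$, so its value after $n$ steps satisfies

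$$
R_n\le\max(Q^nz)\,\max\big(Q^n(1/z)\big). \tag{11}
$$

We next show that $Q^n$ halves the oscillation of any vector $v$. As $(I-J)^{-1}=cL^{-1}\ge0$, there is $a\in[\min v,\max v]$ such that $u=cL^{-1}(v-a\mathbf 1)$ has $p^Tu=0$. Then

$$
v=a\mathbf 1+(I-Q)u,\qquad \|u\|_\infty\le c\|L^{-1}\|_\infty\operatorname{osc}v .
$$

Since $Q_{ii}\ge c$, we can write $Q=cI+(1-c)Q'$ with $Q'$ stochastic. The binomial weights in the expansion of $Q^n$ are unimodal and at most $(nc(1-c))^{-1/2}$. Summing the absolute differences of consecutive weights gives $\|Q^n(I-Q)\|_\infty\le2/\sqrt{nc}$. Therefore

$$
\operatorname{osc}(Q^nv)\le4\sqrt{c/n}\,\|L^{-1}\|_\infty\operatorname{osc}v\le\tfrac12\operatorname{osc}v .
$$

In (11), rescale $z$ to have minimum $1$ and maximum $R$. Then $1/z_i\le(R+1-z_i)/R$, and the inequality of the means gives

$$
R_n\le\frac{(R+1+\operatorname{osc}(Q^nz))^2}{4R}\le\frac{(3R+1)^2}{16R}\le1+\frac9{16}(R-1).
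$$

The last assertion follows from Theorem 1. ∎

## 6 SPECIAL CASES

### 6.1 TYPICAL TARGETS

Fix $0<a<1/2$. Outside a set of common levels of measure at most $2a$, we have $\langle kc\rangle\ge a/K$ for all $k\in[K]$. The points $0,c,\dots,Kc$ are then $a/K$ separated modulo one, and (8) gives

$$
\Gamma\le4K^2(1+\log K)/a .
$$

For these levels, Theorems 1 and 2 show that (10) reduces an initial error $D$ to $\varepsilon\le1/2$ in $O\big(a^{-1}K^2(1+\log K)(D+\log(1/\varepsilon))\big)$ steps, on every feasible channel.

### 6.2 A RESONANT CHAIN

Let $\ell$ be an odd prime, and take $N=\ell$, $K=2(\ell-1)$, $\gamma_o=1$ and $\sigma_i=1$. With $e_j$ the coordinate vectors and $\xi>0$, the channel consists of the pairs

$$
e_j\pm e_{j+1}\quad(1\le j\le\ell-2),\qquad e_{\ell-1}\pm\xi e_\ell .
$$

**Lemma 2.** *As $\xi\to0$, we have $\mathcal P\sim\xi^{-2(\ell-1)/\ell}$, whereas the minimum power for each fixed $\gamma_o<1$ stays bounded. No deterministic algorithm approximates $\mathcal P$ within a fixed factor for all $\xi>0$ with a bounded number of arithmetic operations, comparisons, and roots of orders not divisible by $\ell$.*

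*Proof.* Give both streams of pair $j$ the dual variable $y_j/2$, and set $y_0=0$. Then $A$ is diagonal, with entries $D_j=1+y_{j-1}+y_j$ for $j<\ell$ and $D_\ell=1+\xi^2y_{\ell-1}$. The equations $\tau_i=1/2$ become

$$
\frac{y_j}{D_{j+1}}=\frac{1+y_{j-1}}{D_j}\quad(j\le\ell-2),\qquad \frac{\xi^2y_{\ell-1}}{1+\xi^2y_{\ell-1}}=\frac{1+y_{\ell-2}}{D_{\ell-1}} .
$$

Set $y_1=t$ and solve successively for $y_2,\dots,y_{\ell-1},\xi^2$. These are rational functions of $t$, with $y_j\sim t^j$ and $\xi^2\sim t^{-\ell}$ as $t\to\infty$. All small $\xi>0$ are attained. Lemma 1 gives $\mathcal P=\sum_jy_j\sim t^{\ell-1}$.

At $\xi=0$, vectors chosen from different pairs are still independent. Every $\gamma_o<1$ is then feasible by Lemma 1, using a precoder whose last row is zero. That precoder works for all $\xi$.

Finally, run an algorithm of the stated kind as $\xi\to0$. By induction on its steps, each comparison has a fixed outcome for all small $\xi$. Each computed value is then a convergent Laurent series in $\xi^{1/q}$, for some $q$ not divisible by $\ell$. The leading exponent of the output therefore differs from $-2(\ell-1)/\ell$, or the output is zero. ∎

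Taking $\ell=3$ shows that square roots do not suffice for four streams. Taking larger primes shows that Theorem 3 needs roots whose order grows linearly with $K$.

## 7 CONCLUSION AND FUTURE WORK

The worst case conditioning of the precoder of [1] is governed by how close sums of the levels come to integers. For a common target, we determined this conditioning and the speed of the power iteration up to absolute constants. With root extraction, the solution can be approximated for all targets at a cost independent of the data.

Several questions remain. We have not determined the exact constant in Theorem 1, or whether the quadratic dependence on $\kappa$ in Theorem 4 is needed. The exponent in Theorem 3 is too large for practical use, and we have not studied rounding errors. It would also be useful to extend the bounds to per antenna power constraints.

## A A WORST CASE CHANNEL

Let $c\le1/2$ be a nonresonant common level, and let $N=\lceil Kc\rceil$. We construct $\Pi\in\mathcal C$ with $\|L^{-1}\|_\infty\ge\frac49\kappa$. The sparsity pattern resembles that of spectral tetris frames [16].

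If the interval $((k-1)c,kc)$ contains an integer $j$, put $k_j=k$ and $h_k=e_j-e_{j+1}$. Otherwise put $h_k=e_{\lceil kc\rceil}$. In the definition of $A$, replace $I$ by $e_Ne_N^T$.

Then $A$ is the grounded Laplacian of a connected resistor network on $\{0,\dots,N\}$. Stream $k$ is an edge of conductance $\lambda_k$, and there is one further unit edge from $0$ to $N$. We still have $0\preceq\Pi\preceq I$ and $\partial\tau/\partial x=L(\Pi)$. Here $\tau_k$ is $\lambda_k$ times the effective resistance across edge $k$.

The edges $1,\dots,k$ form a two terminal network between $0$ and $\lceil kc\rceil$. Let $G_k$ be its conductance. Let $\eta_k$ be $G_k$ times the effective resistance of the whole network between these terminals. Then $G_1=\lambda_1$, $\eta_1=\tau_1$ and $G_K=\eta_K/(1-\eta_K)$.

An edge $k\ge2$ other than the $k_j$ is added in parallel, so

$$
G_k=G_{k-1}+\lambda_k,\qquad \frac{G_{k-1}}{G_k}=\frac{\eta_{k-1}}{\eta_k},\qquad \eta_k=\eta_{k-1}+\tau_k .
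$$

An edge $k=k_j$ is added in series, so

$$
\frac1{G_k}=\frac1{G_{k-1}}+\frac1{\lambda_k},\qquad \frac{G_{k-1}}{G_k}=\frac{1-\eta_k}{1-\eta_{k-1}},\qquad \eta_k=\eta_{k-1}+\tau_k-1 .
$$

Prescribe $\eta_k$ to be the fractional part of $kc$, and define $G_K,\dots,G_1$ by these ratios. Since $\eta_k$ rises at parallel steps and falls at series steps, the resulting $\lambda_k$ are positive. Downward induction shows that the network has the prescribed $\eta_k$. Hence $\tau=c\mathbf 1$ and $\Pi\in\mathcal C$.

The same network serves all levels near $c$, so $(L^{-1}\mathbf 1)_1=d\log\lambda_1/dc$. For $1\le j<N$, put $a_j=j-(k_j-1)c$ and $b_j=k_jc-j$. Multiplying the ratios gives

$$
\lambda_1=\frac c{N-Kc}\prod_{j=1}^{N-1}\frac{b_j(1-b_j)}{a_j(1-a_j)} .
$$

With $\chi(t)=1/t-1/(1-t)$, it follows that

$$
(L^{-1}\mathbf 1)_1=M_0+M_N+\sum_{j=1}^{N-1}\big(k_j\chi(b_j)+(k_j-1)\chi(a_j)\big).
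$$

As $a_j+b_j=c\le1/2$, all terms are nonnegative. The number $t=\min(a_j,b_j)$ is at most $1/4$, so $\chi(t)\ge2/(3t)$. Also $k_j\ge3$, so $k_j-1\ge\frac23k_j$. The $j$th summand is therefore at least $\frac49k_j/t$. Since $M_j=\max\big(k_j/b_j,(k_j-1)/a_j\big)\le k_j/t$, the bound follows. ∎

## B PROOF OF THEOREM 3

Several ingredients are adapted from earlier work. The descent step in B.3 follows [10, 11]. The basis in B.4 is that of Knuth [17], also used in [10], and scaling by the maximum cycle mean is classical [18]. Contracting a heavy edge is modeled on Orlin's flow algorithm [19]. The convex function in B.1 is standard in frame scaling [20].

### B.1 GROUPED PROBLEMS

Let $n=N+K$. A *grouped problem* consists of $n$ vectors $a_i$ spanning $\mathbb C^N$, a partition of them into $m$ nonempty groups, and a vector $c\in\mathbb R^m$ with sum $N$. For a group $\alpha$ and a set $S$ of groups, put $A_\alpha=\sum_{i\in\alpha}a_ia_i^H$ and $A_S=\sum_{\alpha\in S}A_\alpha$. The problem is *admissible* if $c(S)<\operatorname{rank}A_S$ for every nonempty proper $S$. Taking complements shows that $c>0$ in this case.

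Define

$$
f(x)=\log\det\sum_\alpha e^{x_\alpha}A_\alpha,\qquad \tau=\nabla f,\qquad \mathcal L=\nabla^2f,
$$

$$
V=\operatorname{Tr}\mathcal L,\qquad \Delta=\|c-\tau\|_1 .
$$

We seek $x^*$ with $\tau(x^*)=c$. The algorithm stores only the numbers $e^{x_\alpha}$.

Problem (1) has one group for each $h_i$, and a group $0$ holding the $N$ coordinate vectors, with $c_0=N-\sum_ic_i$. Here $\lambda_i=e^{x_i-x_0}$, and admissibility is statement 2 of Lemma 1. Rescaling vectors preserves admissibility. So does merging two groups and adding their entries of $c$.

By differentiation, $\mathcal L$ is a Laplacian with weights

$$
w_{\alpha\beta}=e^{x_\alpha+x_\beta}\operatorname{Tr}(A^{-1}A_\alpha A^{-1}A_\beta)\ge0,\qquad A=\sum_\alpha e^{x_\alpha}A_\alpha .
$$

By the Cauchy–Binet formula, $e^{f(x)}=\sum_B|\det a_B|^2e^{x^TX(B)}$. The sum runs over bases $B$, and $X_\alpha(B)$ counts the members of $B$ in group $\alpha$. Draw $B$ with probability proportional to its term. The derivatives of $f$ are then the cumulants of $X$. In particular, $\tau=\mathbb EX$ and $\operatorname{cut}(S)=\operatorname{Var}X(S)$.

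Let $\mu_l\in[0,1]$ be the eigenvalues of $A^{-1}\sum_{\alpha\in S}e^{x_\alpha}A_\alpha$. Then $\mathbb Ez^{X(S)}=\prod_l(1-\mu_l+\mu_lz)$. Thus $X(S)$ is distributed as a sum of independent Bernoulli variables with means $\mu_l$, of which $\operatorname{rank}A_S$ are nonzero.

Suppose the problem is admissible. The greedy algorithm for bases gives

$$
\max_Bx^TX(B)-c^Tx=\int_{\min x}^{\max x}\big(\operatorname{rank}A_{\{x>t\}}-c(\{x>t\})\big)\,dt .
$$

So $f(x)-c^Tx$ tends to infinity with $\operatorname{osc}x$, and has a minimizer. For nonempty proper $S$, the variable $X(S)$ takes the values $\operatorname{rank}A_S>c(S)$ and $N-\operatorname{rank}A_{S^c}<c(S)$. All cuts are thus positive, and $f$ is strictly convex modulo constants. Hence $x^*$ exists and is unique modulo constants. We assume admissibility until the feasibility test in B.5.

If $Y$ is integer valued and $Y'$ is an independent copy, then

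$$
\langle\mathbb EY\rangle\le\mathbb E|Y-\mathbb EY|\le\mathbb E|Y-Y'|\le2\operatorname{Var}Y . \tag{12}
$$

Also $|v^T(X-\mathbb EX)|\le N\operatorname{osc}v$. Since third cumulants are third central moments, we obtain

$$
|D^3f[\mathbf 1_S,u,v]|\le2N^2\operatorname{osc}(u)\operatorname{osc}(v)\operatorname{cut}(S). \tag{13}
$$

Likewise $|D^3f[\mathbf 1_S,\mathbf 1_S,v]|\le N\operatorname{osc}(v)\operatorname{cut}(S)$, which integrates to

$$
\operatorname{cut}_{x+v}(S)\le e^{N\operatorname{osc}v}\operatorname{cut}_x(S). \tag{14}
$$

### B.2 NEWTON STEPS AND CONTRACTION

Put $\delta=1/(8n^3)$. A *Newton step* solves $\mathcal L(x)v=c-\tau(x)$ with $\min v=0$, and sets $x^+=x+\log(1+v)$. It costs $O(n^3)$ operations.

**Lemma 3.** *If $\zeta=\operatorname{osc}(x-x^*)\le2\delta$, then $\operatorname{osc}v\le2\zeta$ and $\operatorname{osc}(x^+-x^*)\le2n^3\zeta^2$.*

*Proof.* The vector $r=\mathcal L(x)(x+v-x^*)$ is the remainder in the first order expansion of $\tau(x^*)$ about $x$. By (13) and (14), $|r(S)|\le2N^2\zeta^2\operatorname{cut}_x(S)$. Applying (4) to each gap between the sorted entries of $x+v-x^*$ gives

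$$
\operatorname{osc}(x+v-x^*)\le2(m-1)N^2\zeta^2\le\zeta .
$$

Hence $\operatorname{osc}v\le2\zeta$, and $0\le v_\alpha-\log(1+v_\alpha)\le2\zeta^2$. Adding the two errors proves the lemma. ∎

**Lemma 4.** *Let $m\ge2$ and $\Delta(x)\le n^{-9}V(x)$, and let $\alpha\beta$ be a heaviest edge at $x$. Let $\hat x$ minimize $f(y)-c^Ty$ subject to $y_\alpha-y_\beta=x_\alpha-x_\beta$. Then $\operatorname{osc}(\hat x-x^*)\le\delta$.*

*Proof.* Put $e=x^*-x$, and suppose that $|e_\alpha-e_\beta|>\delta$. After adding a constant to $x^*$, there is a set $S$ separating $\alpha$ from $\beta$ such that $e\ge\delta/m$ on $S$ and $e\le0$ elsewhere.

The sum $\tau(S)$ is nondecreasing in the coordinates in $S$, and nonincreasing in the others. So $c(S)$ is at least the value of $\tau(S)$ at $x+(\delta/m)\mathbf 1_S$. By (14),

$$
\frac{\Delta(x)}2\ge c(S)-\tau_x(S)\ge\frac{\delta\,w_{\alpha\beta}}{2m}>\frac{\delta V(x)}{2m^3}\ge\frac{n^{-9}V(x)}2 .
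$$

This is a contradiction, so $|e_\alpha-e_\beta|\le\delta$.

Now $\tau(\hat x)-c$ vanishes outside $\{\alpha,\beta\}$. It equals $\bar{\mathcal L}(\hat x-x^*)$, where $\bar{\mathcal L}$ is the average of $\mathcal L$ over the segment from $x^*$ to $\hat x$, a connected Laplacian. By the maximum principle, $\operatorname{osc}(\hat x-x^*)=|e_\alpha-e_\beta|$. ∎

### B.3 REDUCING THE RESIDUAL

**Lemma 5.** *From any $x$, a point $x'$ with $\Delta(x')\le n^{-22}\Delta(x)$ can be found in $O(n^6\log n)$ operations.*

*Proof.* Suppose $r=c-\tau\ne0$. Let $g$ be the largest gap between its sorted entries, and let $S$ be the set above this gap. As $r$ has sum zero, $g\ge\|r\|_2/m^{3/2}$ and $r(S)\ge g/2$. Put $\eta=\min(g/2,1)$.

Multiply $e^{x_\alpha}$ by $1+s$ for all $\alpha\in S$, where $s>0$. No entry of $\tau$ falls on $S$ or rises outside $S$, and the total amount moved is

$$
\Theta(s)=\sum_l\frac{s\mu_l(1-\mu_l)}{1+s\mu_l}.
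$$

We choose $s$ so that $\eta/16\le\Theta(s)\le\eta$. If $\operatorname{cut}(S)\ge\eta/8$, then $s=\eta/(8\operatorname{cut}(S))\le1$ works.

Otherwise, put $a=\sum_{\mu_l\le1/2}\mu_l$ and $b=\sum_{\mu_l>1/2}(1-\mu_l)$, so that $a+b<\eta/4$. The number $k$ of eigenvalues above $1/2$ is the integer nearest to $\tau(S)$. We have $a>0$, since otherwise admissibility would give $r(S)<k-\tau(S)=b<\eta$.

The probability $p=\Pr(X(S)>k)$ satisfies $\frac34a\le a(1-a-b)\le p\le a$. It is obtained from a characteristic polynomial in $O(n^3)$ operations, without computing eigenvalues. Take $s=\eta/(2p)$. Then $\eta/2\le sa\le2\eta/3$, and

$$
\frac\eta6\le\frac{sa}{2(1+sa)}\le\Theta(s)\le sa+b\le\eta .
$$

In both cases, $\|r\|_2^2$ falls by at least $2g\Theta-2\Theta^2\ge g\eta/16$. Since $\|r\|_2^2\le2N^2$, only $O(n^2)$ steps have $g>2$. Every other step multiplies $\|r\|_2^2$ by at most $1-1/(32m^3)$. So $O(n^3\log n)$ steps suffice, each of cost $O(n^3)$. ∎

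### B.4 PASSING A RESONANCE

**Lemma 6.** *For $m\ge2$, a point with $\Delta\le n^{-9}V$ can be found in $O(n^6\log n)$ operations.*

*Proof.* Initially $\Delta\le2N\le n$, so Lemma 5 gives a point with $\Delta\le n^{-21}$. Rescale the vectors so that this point is $0$. If $V(0)\ge n^{-12}$, we are done.

Otherwise, let $k$ be the integer vector nearest to $\tau(0)$, and let $d_0=\|c-k\|_1$. By (12), $\|\tau(0)-k\|_1\le2n^{-12}$, and hence $d_0\le3n^{-12}$.

*Step 1: an explicit approximation to $V$.* Choose a basis $B$ such that the coefficients in $a_j=\sum_{i\in B}Z_{ij}a_i$, $j\notin B$, satisfy $|Z_{ij}|^2\le2$. This takes $O(n^3\log n)$ operations. Indeed, by Hadamard's inequality, QR factorization with column pivoting gives a basis whose squared determinant is within a factor $N^N$ of the largest. Each exchange at an entry with $|Z_{ij}|^2>2$ more than doubles it, and costs $O(n^2)$.

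For $\alpha\ne\beta$, let $q_{\alpha\beta}$ be the sum of $|Z_{ij}|^2$ over $i\in B\cap\alpha$ and $j\in\beta\setminus B$. Define the convex function

$$
\Psi(x)=\sum_{\alpha\ne\beta}q_{\alpha\beta}e^{x_\beta-x_\alpha}.
$$

We claim that

$$
V(x)\le2\Psi(x)\ \text{ for all }x,\qquad \Psi(x)\le\tfrac12n^4V(x)\ \text{ if }x=0\text{ or }\Psi(x)\le1 . \tag{15}
$$

To see this, let $Z$ now denote the coefficient matrix of the vectors scaled by $e^{x_\alpha/2}$. Let $P$ be the orthogonal projector onto the row space of $[I\ Z]$, and let $E_\alpha$ be the coordinate projector of group $\alpha$. The kernel of $[I\ Z]$ is spanned by the columns of $\left[\begin{smallmatrix}-Z\\ I\end{smallmatrix}\right]$, so

$$
\operatorname{Var}X_\alpha=\|PE_\alpha(I-P)\|_F^2=\big\|(I+ZZ^H)^{-1/2}Y_\alpha(I+Z^HZ)^{-1/2}\big\|_F^2 .
$$

Here $Y_\alpha=[I\ Z]E_\alpha\left[\begin{smallmatrix}-Z\\ I\end{smallmatrix}\right]$ retains, up to sign, the entries of $Z$ with exactly one index in $\alpha$. Thus $\sum_\alpha\|Y_\alpha\|_F^2=2\Psi(x)$, which gives the first inequality. Entries of $Z$ within a group do not depend on $x$. So if $x=0$ or $\Psi(x)\le1$, all $|Z_{ij}|^2\le2$, and $1+\|Z\|_F^2\le n^2$. This gives the second.

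In particular, $\Psi(0)\le n^{-8}/2$. If $\Psi(x)\le1/16$, then convexity, (12) and (15) give $\sum_\alpha\langle\tau_\alpha\rangle\le1/4$ on the whole segment from $0$ to $x$. The nearest integer vector cannot change along it. Hence

$$
\Psi(x)\le1/16\quad\Longrightarrow\quad\Delta(x)\le d_0+4\Psi(x). \tag{16}
$$

*Step 2: the jump.* Let $\nu$ be the largest geometric mean of the $q_{\alpha\beta}$ around a directed cycle. The product of the terms of $\Psi$ around a cycle does not depend on $x$, so $\Psi(x)\ge\nu$ for all $x$. Put $\rho=\max(\nu,d_0)\le n^{-8}/2$.

We have $\rho>0$. Otherwise $c=k$ and the positive $q_{\alpha\beta}$ form an acyclic graph, so $\Psi\to0$ along some sequence. By (15) and (16), $V\to0$ and $\tau\to c$ along it. But $\tau$ is injective and locally invertible modulo constants, so $V\to V(x^*)>0$, a contradiction.

Let $e^{y_\alpha}$ be the largest product of the numbers $q/\rho$ along a path starting at $\alpha$, where the empty path has product $1$. No cycle has product above $1$, so $q_{\alpha\beta}e^{y_\beta-y_\alpha}\le\rho$. Both $\nu$ and $e^y$ are obtained from the first $m$ matrix powers in the $(\max,\times)$ algebra. This takes $O(n^4)$ operations, with roots of order at most $m\le K+1$.

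Now $\Psi(y)\le n^2\rho\le1/16$, and (16) gives $\Delta(y)\le5n^2\rho$. Applying Lemma 5 from $y$ yields a point $z$ with $\Delta(z)\le n^{-13}\rho$.

*Step 3: the weights cannot shrink much further.* It remains to prove $V(z)\ge n^{-4}\rho$. Suppose not. If $\rho=d_0$, then (12) gives the contradiction

$$
d_0=\sum_\alpha\langle c_\alpha\rangle\le2V(z)+\Delta(z)<d_0 .
$$

Let $\rho=\nu$. At both $x=0$ and $x=z$, (12) gives

$$
{\Pr}_x(X\ne k)\le\mathbb E_x\|X-k\|_1\le2V(x)+\|\tau(x)-k\|_1\le5n^{-12}.
$$

The function $1/\Pr_x(X=k)$ is a positive combination of exponentials of linear forms, hence convex. The bound $5n^{-12}$ on the probability therefore holds on the whole segment from $0$ to $z$. On this segment,

$$
V\le\mathbb E\|X-k\|_2^2\le2N^2\cdot5n^{-12}\le10n^{-10}.
$$

By (15), $\Psi$ cannot equal $1$ there. Since $\Psi(0)<1$, we get $\Psi(z)<1$. Then (15) gives $\nu\le\Psi(z)\le\frac12n^4V(z)<\nu/2$, again a contradiction. ∎

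### B.5 THE RECURSION AND THE FEASIBILITY TEST

The following procedure returns $x$ with $\operatorname{osc}(x-x^*)\le\delta$.

1. If $m=1$, return $0$.
2. Find a point as in Lemma 6, and a heaviest edge $\alpha\beta$ at that point.
3. Absorb the point into the vectors, merge $\alpha$ and $\beta$, and call the procedure on the merged problem.
4. Express the result in the unmerged coordinates, and apply one Newton step.

The solution of the merged problem is the point $\hat x$ of Lemma 4. By induction, the error before the Newton step is at most $2\delta$. By Lemma 3, it is at most $8n^3\delta^2=\delta$ afterwards. There are $K$ merges, so the total cost is $O(K^7\log K)$.

To decide feasibility, run the procedure on (1) with this operation bound as a limit. Report infeasibility if the limit is exceeded, an operation is undefined, or the returned multipliers are not positive. Otherwise compute the Newton direction $v$ at the returned point, which exists by (2). Accept if and only if $\operatorname{osc}v<1$.

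A feasible problem is accepted, by Lemma 3. Conversely, if $\operatorname{osc}v<1$, the identity in (4) gives, for every nonempty proper $S$,

$$
c(S)-\tau(S)<\operatorname{cut}(S)=\sum_l\mu_l(1-\mu_l)\le\operatorname{rank}A_S-\tau(S).
$$

An accepted problem is thus admissible, and hence feasible.

### B.6 RECOVERING THE PRECODER

Put $\eta=\varepsilon^2/(24K^3)$. By Lemma 3, $O(\log\log(K/\varepsilon))$ further Newton steps give $\lambda$ such that $e=\log(\lambda/\lambda^*)$ has $\|e\|_\infty\le\eta$. Output $T=T(\lambda)$. By (3), its power is within a factor $e^{\eta}$ of $\mathcal P$, and its SINRs are within a factor $e^{2\eta}$ of the targets.

To bound the distance to $T(\lambda^*)$, differentiate along $x^*+se$, $0\le s\le1$. On this segment the power $P_s=\sum_i\varphi_i\|u_i\|^2=\sum_ib_i$ is at most $2\mathcal P$.

First, $\dot u_i=\frac12e_iu_i-\sum_je_j\Pi_{ji}u_j$. Since $F\varphi\le\varphi$, Cauchy–Schwarz gives $\sum_i\varphi_i\|\dot u_i\|^2\le(\frac12+\sqrt K)^2\eta^2P_s$. Hence

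$$
2\sum_i\varphi_i\|u_i\|\|\dot u_i\|\le(1+2\sqrt K)\,\eta P_s .
$$

Next, let $\psi$ solve $(L\psi)_i=\operatorname{sign}(\dot\varphi_i)\|u_i\|^2$. Then $\|\psi\|_\infty\le1$ by (2). Write $\varphi=\sum_{k=1}^Kg_k\mathbf 1_{S_k}$ in terms of its upper level sets. By (4), $g_k\operatorname{cut}(S_k)\le b(S_k)\le P_s$. Using (13),

$$
\sum_i|\dot\varphi_i|\|u_i\|^2=\psi^T(\dot b-\dot L\varphi)\le(1+8KN^2)\,\eta P_s .
$$

The derivatives of the matrices $t_it_i^H=\varphi_iu_iu_i^H$ thus have total trace norm at most $12K^3\eta P_s\le\varepsilon^2\mathcal P$. For any two vectors $t$ and $t'$, the trace norm of $tt^H-t't'^H$ equals

$$
\sqrt{(\|t\|^2+\|t'\|^2)^2-4|t^Ht'|^2}\ \ge\ \|t\|^2+\|t'\|^2-2|t^Ht'|=\min_{|z|=1}\|t-zt'\|^2 .
$$

Integrating over $s$ gives $\|T-T^*\|_F^2\le\varepsilon^2\mathcal P$, where $T^*$ is $T(\lambda^*)$ with suitable column phases. These phases do not affect optimality. This completes the proof of Theorem 3. ∎
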